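# Point location in hyperplane arrangements with linear storage in every dimension

Claude

*Autonomous unpublished manuscript*

We show that any arrangement of $n$ hyperplanes in $\mathbb R^d$ with $N$ cells has a point location structure which occupies $O(dn+N)$ words and answers each query in $d^{O(1)}\log n$ real arithmetic operations. The constants are absolute, and general position is not assumed. This improves the storage bounds $n^{O(d\log d)}$ and $d^{O(d^3)}n^d$ known for the structures of Meiser and of Liu. We also consider the construction time, and range counting with less storage.

*Key words:* Point location, multi-dimensional search, hyperplane arrangement, random sampling.

## 1. Introduction

In [19], Megiddo reduced fixed-dimensional linear programming to locating a point relative to given hyperplanes. The point is reached only through *enquiries*, each of which returns the sign there of a chosen affine function. Dyer and Frieze [9], using Clarkson's sampling method [5], showed that $O(d^3\log d)$ enquiries are likely to settle half of the hyperplanes. They triangulate the arrangement of a small sample and search for the simplex containing the point.

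Repeating such a step, and storing all its possible outcomes, gives a point location structure with query time $d^{O(1)}\log n$. This is essentially the structure of Meiser [20]. Its weakness is storage, since each repetition can waste a factor $d^{O(d)}$. Ezra, Har-Peled, Kaplan and Sharir [10] observed that Meiser's analysis overlooks this. They obtained the bound $n^{O(d\log d)}$, and showed how to lower the exponent at the expense of the query time. Liu [15] obtained storage $d^{O(d^3)}n^d$. Nearly optimal numbers of enquiries are known [13], but in a model which does not charge for storage.

An arrangement with $n\ge d$ has at most $(en/d)^d$ cells, and a degenerate one may have far fewer. We show that a constant number of words per cell is enough. A word holds a real number or an address, and arithmetic operations, comparisons and memory accesses have unit cost. Throughout, $d\ge2$, logarithms are natural unless marked otherwise, and all implied constants are absolute.

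**Theorem 1.1.** *Let $n\ge2$ affine functions on $\mathbb R^d$, each with a real weight, define distinct hyperplanes. Let $N$ be the number of full-dimensional cells of their arrangement. There is a structure of $O(dn+N)$ words which, for any $x\in\mathbb R^d$, finds the following in $d^{O(1)}\log n$ operations in the worst case:*

(a) *the total weights of the functions which are positive, zero and negative at $x$;*

(b) *the index of the cell containing $x$, if $x$ lies on no hyperplane.*

*With $O(1)$ further words for each face of the arrangement, it finds the face containing any $x$. It accesses $x$ only through enquiries.*

The input and one label for each cell already take this much storage, and $\Omega(\log n)$ comparisons are necessary. In the plane, the theorem follows from planar point location [14]. For degenerate arrangements we do not know of an earlier proof even for fixed $d\ge3$. Our polynomial in $d$ has larger degree than Meiser's, and we have not tried to reduce it.

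There are two main ideas. In Section 2 we avoid storing simplices. We keep the query as a combination of vertices of a sampled arrangement, and update it from a table indexed by *pairs* of vertices. The waste is then paid only once. Section 3 removes some logarithmic factors. In Section 4 we prove a form of Beck's theorem with a good dependence on the dimension, and use it to split any arrangement into $d^{O(1)}$ parts for which worst-case bounds are affordable.

## 2. The search problem

We replace $x$ by $(x,1)$ and work in $\mathbb R^{d+1}$. A *form* is a nonzero linear function. Given a list $S$ of forms with weights $\omega_h$, possibly with repetitions, the search problem is to compute

$$\Phi(x)=\sum_{h\in S}\omega_h\operatorname{sign}h(x).$$

It suffices to do this by enquiries for *generic* $x$, meaning outside a finite union of hyperplanes fixed by the structure. To see this, let $x^\pm=x\pm(\varepsilon,\varepsilon^2,\ldots,\varepsilon^{d+1})$ with $\varepsilon>0$ small, and let $s_h$ be the sign of the first nonzero coefficient of $h$. Then $\operatorname{sign}h(x^\pm)$ equals $\operatorname{sign}h(x)$ if this is nonzero, and equals $\pm s_h$ otherwise. So enquiries at $x^\pm$ can be simulated. The average of the two answers is $\Phi(x)$. With weights $s_h\omega_h$, half their difference is the weight of the forms vanishing at $x$. These give the three totals in (a).

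Signed sums also identify faces. Given $F$ distinct sign vectors, independent uniform weights from $\{1,\ldots,F^2\}$ give them distinct sums with probability at least $\frac12$. We call these *naming weights*. Binary search in a table of length $F$ then converts a sum into an index.

A *cone* will mean a closed cone with $d+1$ independent generators. A form $h$ *separates* $u$ and $v$ if $h(u)h(v)<0$, and *crosses* a set if it separates two of its points. Let $R$ be a list of forms of rank $d+1$. Its *faces* are the maximal sets on which all its signs are constant. *Cells* are full-dimensional faces. *Vertices* are one-dimensional faces, each represented by a fixed vector. We say that $z$ *conforms* to $p$ if, for each $h\in R$, $h(z)$ is zero or has the sign of $h(p)$. We need two elementary facts.

**F1.** *Every vector $p$ is a positive combination of at most $d+1$ vertices of $R$ which conform to $p$.*

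If $p\ne0$, take an extreme ray $z$ of the closure of its face. Subtract the largest multiple of $z$ which leaves $p$ in that closure. This lowers the dimension of the face, and we repeat.

A *flag* is a sequence of faces $F_0,\ldots,F_d$, each in the closure of its predecessor, with $\dim F_i=d+1-i$. Write $L_i$ for the span of $F_i$. The flag is *defined* by $h_1,\ldots,h_d\in R$ if $L_i=L_{i-1}\cap\ker h_i$ for each $i$. The following is a version of [9, Lemma 4.1].

**F2.** *A sequence $h_1,\ldots,h_d$ defines at most $2^d$ flags in a given cone. Thus a cone contains at most $(2|R|)^d$ flags.*

Indeed, only one ray of $L_d$ can lie in the cone, and given $F_i$ there are at most two choices for $F_{i-1}$.

Now suppose that $x$ is known to lie in a cone $\sigma$, that $|S|\le n$, and that $1\le r\le n$. Let $m=m(r)=2^J$ be the least power of two such that

$$m\ge(d+1)^2rw,\qquad\text{where } w=10d\log(2m). \tag{2.1}$$

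Then $m=O(d^3r\log(dr))$. The first step is carried out once, before any query.

**Step 0.** Draw $m$ forms independently from the uniform distribution $\mu$ on $S$. Let $R_0$ consist of the $d+1$ facet forms of $\sigma$. For $1\le j\le J$, let $R_j$ consist of $R_0$ and the first $2^j$ draws.

The next lemma holds for any distribution $\mu$, even one which sometimes returns a blank in place of a form.

**Lemma 2.1.** *With probability at least $\frac34$, the following hold for all $j$ and all vertices $u,v$ of $R_j$ which no member of $R_j$ separates.*

(i) *If $j<J$, at most $w$ members of $R_{j+1}$ separate $u$ and $v$.*

(ii) *If $j=J$, the forms separating $u$ and $v$ have $\mu$-measure at most $w/m$.*

**Proof.** If $2^j<4d$, then $j<J$ and (i) is trivial. Otherwise fix two sets of $d$ positions in $R_j$, in one of at most $(2m)^{2d}$ ways, and condition on their contents. These determine at most four pairs $(u,v)$. At least $2^{j-1}$ other draws belong to $R_j$.

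For (i), there are $2^j$ further draws in $R_{j+1}$. Condition also on the number of separating draws. Their positions are uniformly distributed, so the probability that there are more than $w$, all outside $R_j$, is at most $(\frac23)^w$. For (ii), a set of measure exceeding $w/m$ is missed with probability at most $e^{-w/2}$. Both bounds are at most $(2m)^{-4d}$. The total probability of failure is at most $4(J+1)(2m)^{-2d}<\frac14$. □

Fix a sample with these properties. The query passes through levels $j=0,\ldots,J$. On entering level $j$ it knows the cell $C$ of $R_j$ containing $x$, and a representation

$$x=\sum_{v\in V}\lambda_vv,\qquad \lambda_v>0, \tag{2.2}$$

where $V$ is a set of at most $d+1$ vertices of $C$. Initially $V$ consists of the generators of $\sigma$. Each $\lambda_v$ is kept as an explicit linear function of $x$, so every comparison below which involves $x$ is an enquiry.

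For each cell $C$ of $R_j$ in $\sigma$, choose $c_C\in C$ at which no form of $S$ vanishes. Give $R_{j+1}$ naming weights for its cells if $j<J$, and put $R_{J+1}=S$ with the given weights. Store the signed sum of $R_{j+1}$ at $c_C$. For each vertex $v$ of $C$, store the sorted list $L(C,v)$ of members of $R_{j+1}$ separating $c_C$ and $v$.

**Step 1.** Merge the lists $L(C,v)$, $v\in V$. Find the sign at $x$ of each listed form, and correct the stored sum. If $j=J$, return the result. Otherwise use it to identify the cell of $R_{j+1}$ containing $x$.

A form with different signs at $x$ and $c_C$ separates $c_C$ from some $v\in V$, by (2.2). So the corrected sum is the sum at $x$. By F1, each member of $L(C,v)$ separates $v$ from one of at most $d+1$ fixed vertices of $C$. Lemma 2.1 and (2.1) therefore give $|L(C,v)|\le(d+1)w$ for $j<J$, and $|L(C,v)|\le n/((d+1)r)$ for $j=J$.

It remains to update $V$ when $j<J$. Put $W=d^2w$. We store a table entry for every pair $u,v$ of vertices of $R_{j+1}$ in $\sigma$ which are separated by at least one and at most $W$ members of $R_{j+1}$. The entry contains the first separating form $h$ in the order of $R_{j+1}$. It also contains a representation, given by F1 for $R_{j+1}$, of

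$$p(u,v)=|h(v)|\,u+|h(u)|\,v.$$

This is the combination used in Fourier–Motzkin elimination, and $h$ vanishes on it. Let $X(V)$ be the set of members of $R_{j+1}$ which cross $V$.

**Step 2.** While $X(V)$ is nonempty, do the following.

(a) Look up the pairs in $V$ to find the first member $h$ of $X(V)$.

(b) While $h$ separates some $u,v\in V$, put $\theta=\min\{\lambda_u/|h(v)|,\ \lambda_v/|h(u)|\}$. Remove $\theta p(u,v)$ from the terms of (2.2) in $u$ and $v$, and add $\theta$ times its stored representation. Delete zero terms.

(c) Reduce $V$ to at most $d+1$ of its members, preserving (2.2), by the elimination in Carathéodory's theorem.

The point is that $X(V)$ never grows. If $g\in R_{j+1}$ is nonzero on a new vertex, then it has the same sign on $p(u,v)$, and hence on $u$ or $v$. At the start, $|X(V)|\le\binom{d+1}2w\le W$ by Lemma 2.1(i). So every separated pair which we ever meet is in the table. Moreover, in (b) the first form separating $u$ and $v$ is $h$, so the entry is the one we need.

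Each exchange in (b) removes a vertex on which $h\ne0$, and introduces only vertices on which $h=0$. After at most $d$ exchanges, $h$ leaves $X(V)$ permanently. Thus (a)–(c) are executed at most $W$ times. At the end no member of $R_{j+1}$ crosses $V$, so every $v\in V$ conforms to $x$ and is a vertex of its cell.

There can be about $m^{2d}$ pairs of vertices. The following lemma shows that only about $m^d$ of them need entries. We use the recurrence of Aronov, Matoušek and Sharir [1], arranged so as to lose only a polynomial factor in each dimension, followed by the sampling argument of Clarkson and Shor [6].

**Lemma 2.2.** *Let $R$ be a list of $m$ forms of rank $d+1$, and let $W\ge1$. The number of ordered pairs of vertices separated by at most $W$ members of $R$ is at most*

$$4\bigl(60\,d\,(W+d)\,m\log m\bigr)^d.$$

**Proof.** We may assume general position, that is, any $d+1$ of the forms are independent. For a pair $u,v$, consider the cells containing $u+\varepsilon v+\varepsilon^2z$ and $v+\varepsilon u+\varepsilon^2z$, with $z$ generic. They have $u$ and $v$ respectively as vertices, and their signs differ only on the forms separating $u$ and $v$. After a small perturbation of the forms, both cells persist and have vertices close to $u$ and $v$. So the number of pairs to be counted does not decrease.

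Each cell is now a cone over a simple $d$-polytope. Let $\varphi_i$ be the number of faces of codimension $i$ of such a polytope. By the Dehn–Sommerville equations [22, Chapter 8], there are numbers $\eta_j=\eta_{d-j}\ge0$ such that

$$\varphi_i=\sum_{j\le i}\binom{d-j}{i-j}\eta_j.$$

There are two consequences. First, $\varphi_d\le2\varphi_{\lfloor d/2\rfloor}$. Second, in dimension $2k-1$ we have

$$\varphi_k\le(k+1)\varphi_{k-1}. \tag{2.3}$$

For (2.3), the coefficients of $\eta_j$, $j<k$, in the two sums have ratio $k/(k-j)\le k$, and $\eta_k=\eta_{k-1}\le\varphi_{k-1}$.

Put $k=\lfloor d/2\rfloor$. Let $Q(i,d)$ be the maximum of $\sum_C\varphi_k(C)^2$ over $i\ge d+1$ forms in general position. This sum counts triples $(C,F,G)$, where $F$ and $G$ are faces of codimension $k$ of the cell $C$. At most $2k\le d$ of the hyperplanes contain $F$ or $G$.

Suppose $i\ge d+2$, and delete a hyperplane $H$. Each triple with $F,G\not\subseteq H$ extends to a triple $(C',F',G')$ of the smaller arrangement. Such a triple arises at most twice, once from each side of $H$. It arises twice only if $H$ cuts both $F'$ and $G'$. In that case, intersecting with $H$ gives a triple, with codimensions $k$, in the arrangement induced on $H$. This map is injective. There are at most $d^2Q(i-1,d-1)$ triples on $H$, by definition if $d$ is odd and by (2.3) if $d$ is even. Summing over $H$,

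$$(i-d)\,Q(i,d)\le i\bigl(Q(i-1,d)+d^2Q(i-1,d-1)\bigr).$$

With $q(i,d)=Q(i,d)/\binom id$, this becomes

$$q(i,d)\le q(i-1,d)+\frac{d^3}{i-d}\,q(i-1,d-1).$$

Also $q(i,1)=2$ and $q(d+1,d)\le8^d$. Summation over $i$ and induction on $d$ give $q(i,d)\le(8d^3\log m)^d$ for $i\le m$.

Two unseparated vertices belong to a common cell. Hence any $i$ of our forms have at most $4(8d^3\log m)^d\binom id$ unseparated pairs of vertices. (For $i\le d$, where we count rays on which $d$ forms vanish, this is trivial.) Now keep each form independently with probability $p=d/(W+d)$. A pair with at most $W$ separating forms becomes an unseparated pair of the sample with probability at least $p^{2d}(1-p)^W\ge p^{2d}e^{-d}$. The expected value of $\binom id$ is $p^d\binom md$. So the number of pairs is at most

$$4(8d^3\log m)^d(e/p)^d(em/d)^d,$$

and $8e^2<60$. □

**Theorem 2.1.** *Let $|S|\le n$, $1\le r\le n$ and $\ell=d+\log r$. For generic $x$ in a given cone, $\Phi(x)$ can be computed in $\ell^{O(1)}+O(dn/r)$ operations from a structure of $\ell^{O(d)}nr^{d-1}$ words.*

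**Proof.** We have $m=\ell^{O(1)}r$, $|R_j|\le2m$ and $J,W=\ell^{O(1)}$. By Lemma 2.2, each table for Step 2 has $\ell^{O(d)}r^d$ entries of $O(d)$ words. By F2, each level has at most $(4m)^d$ lists $L(C,v)$, whose lengths were bounded above. A table is searched in $\ell^{O(1)}$ operations by binary search. The last execution of Step 1 examines at most $n/r$ forms, and all other work takes $\ell^{O(1)}$ operations. □

## 3. Removing the logarithms

If $\log r\le d^{O(1)}$, then $\ell$ is polynomial in $d$. We reduce to this case using Chazelle's hierarchy of cuttings [4]; compare [15].

**Theorem 3.1.** *For any $n$ forms on $\mathbb R^{d+1}$ and $1\le r\le n$, the search problem can be solved in $d^{O(1)}\log(2r)+O(dn/r)$ operations from a structure of $d^{O(d)}nr^{d-1}$ words.*

We need the constants in Chazelle's construction, so we give its proof.

**Lemma 3.1.** *There are $t=d^{O(d)}$, $t\ge2$, and a sequence of subdivisions of $\mathbb R^{d+1}$ into cones, each refining the last, with the following properties. Subdivision $i\ge0$ has at most $d^{O(d)}t^{id}$ cones. Each of these is crossed by at most $n/t^i$ forms of $S$, and contains at most $d^{O(d^2)}$ cones of the next subdivision.*

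**Proof.** Begin with the $2^{d+1}$ orthants. Let $t=d^{ad}$, for a constant $a$ chosen below, and put $m=m(t)$. Then $\gamma=m/t=O(ad^5)$.

Let $\sigma$ be a cone of subdivision $i$, and put $s=n/t^i$. Let $\mu$ give mass $1/s$ to each form crossing $\sigma$, and the remaining mass to a blank. Take $R=R_J$ as in Step 0. Triangulate each cell of $R$ in $\sigma$ as in [9], by joining a vertex to recursively triangulated facets. The number of new cones is at most the number of flags in $\sigma$, and so at most $(4m)^d$. If Lemma 2.1(ii) holds, each new cone is crossed by at most $\binom{d+1}2sw/m\le s/t$ forms.

Let $Y(\sigma)$ count the independent $d$-subsets of $S$ whose common zero line meets the interior of $\sigma$. By Markov's inequality, with probability at least $\frac12$ at most $2(m/s)^dY(\sigma)$ of these are drawn. Choose a sample for which both this and Lemma 2.1(ii) hold. By F2, at most $2^{d+1}d!\,(m/s)^dY(\sigma)$ flags end in the interior of $\sigma$.

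A flag ending on a facet of $\sigma$ has a defining sequence containing the form of that facet: use that form at the first index $j$ for which it vanishes on $L_j$. There are thus at most $2d(d+1)(4m)^{d-1}$ flags ending on the boundary.

Let subdivision $i$ have $y_it^{id}$ cones. Since $\sum_\sigma Y(\sigma)\le2\binom nd$,

$$y_{i+1}\le4(2\gamma)^d+\frac{2d(d+1)(4\gamma)^{d-1}}{t}\,y_i.$$

For a sufficiently large absolute $a$, the coefficient of $y_i$ is at most $\frac12$ for all $d\ge2$. Hence $y_i=d^{O(d)}$. □

**Proof of Theorem 3.1.** The children of a cone in Lemma 3.1 have at most $n_0=d^{O(d^2)}$ facet forms altogether. Apply Theorem 2.1 to these forms, with $n=r=n_0$ and naming weights. This identifies the cell of their arrangement containing $x$, and a table gives the child containing that cell. The time is $d^{O(1)}$, and the storage is at most $U^d$ for some $U=d^{O(d^2)}$.

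Let $i\ge0$ be the largest integer with $t^i\le r/U$, or let $i=0$ if there is none. Provide the structure just described at every cone of depth less than $i$. If $i>0$, this takes $d^{O(d)}t^{id}U^d\le d^{O(d)}r^d$ words.

At each cone of depth $i$, store the signed sum, on its interior, of the forms which do not cross it. To the remaining forms, at most $n/t^i$ in number, apply Theorem 2.1 with parameter $r/t^i<Ut$. Here $\ell=d^{O(1)}$, so the total storage at depth $i$ is

$$d^{O(d)}t^{id}\,(n/t^i)\,(r/t^i)^{d-1}=d^{O(d)}nr^{d-1}.$$

A query descends $i=O(\log(2r))$ levels and then searches one of these structures. □

Taking $r=n/d^c$, for a large constant $c$, already absorbs the factor $d^{O(d)}$. This is sufficient for arrangements in general position.

## 4. Application to arbitrary arrangements

In this section no two forms are proportional. Write $c(A)$ for the number of cells of a set $A$ of forms. We show that a set with few cells must be concentrated in subspaces of low dimension. For fixed dimension this is Beck's theorem [3], sharpened by Lund [16]. We need the loss to be only polynomial for each dimension.

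We use three known results.

* (Beck [3].) For each $k$ there are $\beta,\gamma>0$ such that $m$ points of $\mathbb R^k$, with at most $\beta m$ on any hyperplane, span at least $\gamma m^k$ hyperplanes. We use this only for $k\le7$.
* (Zaslavsky [21].) The number $c(A)$ is a sum of positive integers, one for each subspace spanned by a subset of $A$.
* (Barthe [2]; see also [13].) Suppose each $j$-dimensional subspace of $\mathbb R^k$, $0<j<k$, contains fewer than $jm/k$ of $m$ given nonzero vectors. Then an invertible linear map, followed by scaling the vectors, takes them to unit vectors $u_1,\ldots,u_m$ with $\sum u_iu_i^{\mathrm T}=(m/k)I$.

The use of scaling to bound the number of dependent triples comes from work on the Sylvester–Gallai problem [7, 8].

**Lemma 4.1.** *There is an absolute constant $b\ge10$ with the following property. Let $\rho\ge2$, and let $A$ be a set of $n\ge1$ forms in which every subset of rank less than $\rho$ has at most $n/\rho^b$ members. Then $c(A)\ge(n/\rho^b)^{\rho-1}$.*

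**Proof.** Restrict the forms to a generic $\rho$-dimensional subspace. This preserves the hypothesis and does not increase $c(A)$. Put $k_0=\min\{\rho,8\}$, $\nu=n/\rho^8$ and

$$n_k=n\binom k{k_0}\Big/\binom\rho{k_0}\ge\nu\qquad(k_0\le k\le\rho).$$

Call a set of forms on a $k$-dimensional space *admissible* if it has at least $n_k$ members, no two proportional, and each subset of rank less than $k$ has at most $n/\rho^b$ members. Thus $A$ is admissible with $k=\rho$. We show by induction that every admissible set has at least $\gamma(\nu/2\rho)^{k-1}$ cells, where $0<\gamma\le1$ is absolute.

For $k=k_0$, regard the forms as points of an affine $(k_0-1)$-space. If $b$ is large enough, Beck's theorem applies. The claim then follows from Zaslavsky's formula.

Let $k>8$, and let $A'$ be admissible with $m$ members. Since $n/\rho^b<m/k$, Barthe's theorem applies, and gives

$$\sum_{i\ne i'}\langle u_i,u_{i'}\rangle^2=m^2/k-m.$$

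Call a pair *special* if its span contains a third member of $A'$. Consider a two-dimensional subspace containing exactly $j\ge3$ of the $u_i$. Their Gram matrix has rank two and trace $j$. So its squared off-diagonal entries sum to at least $j^2/2-j\ge j(j-1)/4$. There are therefore at most $4(m^2/k-m)$ ordered special pairs.

It follows that at least $m/2$ forms $h\in A'$ have at most $8m/k-8$ special partners. For such an $h$, restrict all its non-special partners to $\ker h$. We obtain at least $(1-8/k)m\ge n_{k-1}$ forms, no two proportional. A subset of these of rank less than $k-1$ comes from a subset of $A'$ of rank less than $k$. So they form an admissible set.

Consequently $A'$ has at least $(\nu/2)\,\gamma(\nu/2\rho)^{k-2}$ faces of codimension one. An arrangement in $\mathbb R^k$ has at most $k$ times as many such faces as cells [11]. (If a new hyperplane is divided into $f$ cells, its insertion creates $f$ more cells and, by induction on $k$, at most $f+(k-1)f$ more faces of codimension one.) This proves the claim.

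Finally $\nu/2\rho\ge n/\rho^{10}$, and a further increase in $b$ absorbs $\gamma$. □

**Theorem 4.1.** *Any set $S$ of pairwise non-proportional forms on $\mathbb R^{d+1}$ can be partitioned into $d^{O(1)}$ parts such that each part of rank $k+1\ge3$ has at most $d^{O(1)}c(S)^{1/k}$ members.*

**Proof.** Put $\Lambda=(d+1)^b$ and $\nu_k=\lceil\Lambda^3c(S)^{1/k}\rceil$. We prove the following for $2\le k\le d$.

(∗) *For any $T\subseteq S$, there are $d^{O(1)}$ subspaces of dimension at most $k$ which together contain all but fewer than $2\nu_k$ members of $T$.*

Write $\nu=\nu_k$, and assume $|T|\ge2\nu$. Let $\mathcal F$ be the family of subspaces spanned by at most $k$ members of $T$. Any $U\subseteq T$ with $|U|\ge\nu$ has more than $\nu/\Lambda$ members in some $F\in\mathcal F$. Otherwise Lemma 4.1, with $\rho=k+1$, would give $c(U)\ge(\nu/\Lambda)^k>c(S)$.

Let $\mu$ be a distribution on $T$ with all masses at most $1/(2\nu)$. We claim that $\mu(F)\ge1/(24\Lambda)$ for some $F\in\mathcal F$. Suppose not, and form $U$ by including each $h$ independently with probability $2\nu\mu(h)$. By Chebyshev's inequality, $|U|\ge\nu$ with probability greater than $\frac12$. Whenever this happens, $U$ contains a set $I$ of at most $k$ forms together with $q=\lceil\nu/(2\Lambda)\rceil$ further forms in the span of $I$. But the expected number of such configurations is at most

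$$(3\nu)^d\,\frac{(\nu/(12\Lambda))^q}{q!}\le(3\nu)^d\,2^{-\nu/(2\Lambda)}<\tfrac12,$$

since $\nu\ge\Lambda^3$ and $\Lambda\ge(d+1)^{10}$. This proves the claim.

By the minimax theorem, there is a distribution $\pi$ on $\mathcal F$ such that

$$\sum_h\mu(h)\,\pi\{F:h\in F\}\ge1/(24\Lambda)$$

for every such $\mu$. Taking $\mu$ uniform on $2\nu$ forms shows that fewer than $2\nu$ forms $h$ have $\pi\{F:h\in F\}<1/(24\Lambda)$.

The sets $\{F:h\in F\}$ have VC-dimension at most $k+1$, because the successive intersections of a shattered sequence of subspaces decrease strictly. By the $\varepsilon$-net theorem [12], $O(d\Lambda\log\Lambda)$ members of $\mathcal F$ meet all those sets which have $\pi$-measure at least $1/(24\Lambda)$. This proves (∗).

Now apply (∗) for $k=2,\ldots,d$ in turn, starting with $T=S$. At each stage, assign every covered form to one subspace containing it, and pass the uncovered forms to the next stage. The parts made at stage 2 have rank at most 2. Those made at stage $k+1\ge3$ have rank at most $k+1$ and fewer than $2\nu_k$ members. The final remainder has rank at most $d+1$ and fewer than $2\nu_d$ members. Since $\nu_k$ is nonincreasing in $k$, the theorem follows. □

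**Proof of Theorem 1.1.** Let $S$ consist of the homogenized functions. Each cell of $S$ meets $x_{d+1}=1$ or $x_{d+1}=-1$, so $c(S)\le2N$. Apply Theorem 4.1, and choose an absolute $a_1$ such that both factors $d^{O(1)}$ there are at most $d^{a_1}$. Signed sums are additive, so we can treat the parts separately.

In each part choose a basis from its own members, and express the other members in that basis. This takes $O(dn)$ words altogether. A part of rank $k+1$ then gives a search problem in $\mathbb R^{k+1}$, and enquiries there are enquiries about $x$. A part of rank at most 2 is handled by sorting its lines by angle and storing the sum on each face. The storage is linear in the size of the part.

Consider a part of rank $k+1\ge3$ with $g\le d^{a_1}c(S)^{1/k}$ members. Write the factor $k^{O(k)}$ from Theorem 3.1 as at most $d^{a_2k}$, and put $Z=d^{4a_1+2a_2}$. If $g<Z$, examine the forms individually. Otherwise apply Theorem 3.1 in dimension $k$, with $r=g/Z$. Since $k-1\ge k/2$, the storage is at most

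$$d^{a_2k}\,\frac{g^k}{Z^{k-1}}\le c(S)\left(\frac{d^{a_1+a_2}}{\sqrt Z}\right)^k\le\frac{c(S)}{d^{a_1}}.$$

The total storage is therefore $O(dn+N)$. Each of the $d^{O(1)}$ parts is searched in $d^{O(1)}\log n$ operations.

We build the structure for a constant number of systems of weights. As explained in Section 2, the given weights yield (a), and unit weights tell us whether $x$ lies on a hyperplane. Naming weights for the cells, with a table of length $N$, yield (b). Naming weights for all the faces yield the last assertion. The final binary search takes $O(d\log n)$ operations. □

## 5. Two complements

The proofs above use random choices only in building the structure. Its construction can be made polynomial in the size of the arrangement.

**Theorem 5.1.** *The structure of Theorem 1.1 can be built by a Las Vegas algorithm in an expected number of operations polynomial in $d$, $n$ and $N$.*

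**Proof.** For any list $A$ of forms, the spanned subspaces number at most $c(A)$, and can be listed by adjoining one form at a time. After factoring out the common kernel, they give the vertices. By F1, all faces can then be generated by repeatedly filling the zeros of a sign vector with the signs of a vertex. There are at most $c(A)^2$ faces, since the face of $x$ is determined by the cells of $x^+$ and $x^-$. All this takes time polynomial in $d$, $|A|$ and $c(A)$.

Apply this to $S$. Each distribution $\pi$ in Theorem 4.1 is then the solution of a linear program of polynomial size with small integer data. The net is found by sampling from $\pi$ and checking the cover.

For each sample $R$ used in Sections 2 and 3, the flag bound of F2 is polynomial in the storage bound of the part concerned, hence in $N$. So we can list its faces and examine all pairs of its vertices. This allows us to check the required properties, resampling if they fail, and to fill the tables by the procedure in F1. For $c_C$, combine the vertices of $C$ with coefficients $1,\tau,\tau^2,\ldots$, trying $\tau=1,2,\ldots$. Each form excludes fewer values of $\tau$ than $C$ has vertices. Naming weights can also be checked directly. Every random trial succeeds with probability bounded away from zero. □

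If only part (a) of Theorem 1.1 is wanted, we can trade time for storage. By duality this is halfspace range counting. Matoušek [18] obtained the following trade-off for fixed $d$. We show that it holds in all dimensions with only a polynomial loss.

**Theorem 5.2.** *For the functions of Theorem 1.1 and any $M\ge n$, the totals in (a) can be found in $(d\log n)^{O(1)}(1+n/M^{1/d})$ operations from a structure of $d^{O(1)}M$ words.*

**Proof.** For any real $r\ge1$, stop the construction in Lemma 3.1 when $t^i\le r<t^{i+1}$, and make one more refinement with parameter $r/t^i$. Take all the relatively open faces of the resulting cones. They form a cover of the space by at most $(Dr)^d$ sets, each crossed by at most a fraction $1/r$ of the given list. Here $D=d^{O(1)}$.

We use this in the reweighting argument of [17], in the dual space, where forms are points and points act as forms. Suppose we have $yg$ forms, where $g$ is a positive integer and $y\ge1$. Let $\mathcal V$ be the set of vertices of these forms together with the coordinate forms. Give each vertex multiplicity one.

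While $jg$ forms remain, with $j\ge D^d$, take the cover for the multiset $\mathcal V$ with $r=j^{1/d}/D$. One of its sets contains at least $g$ remaining forms. Remove $g$ of them as a group, record that set, and double the multiplicity of each vertex crossing it. At the end, divide the remaining forms into groups of at most $g$, and call these *loose*. There are at most $1+Dy^{1-1/d}$ loose groups.

The final total multiplicity is at most $|\mathcal V|\exp(2Dy^{1-1/d})$. So each vertex crosses at most $d^{O(1)}(y^{1-1/d}+\log n)$ recorded sets. The same bound, multiplied by $d+1$, holds for every $x$. To see this, represent $x$ by F1. If none of the vertices used crosses a recorded set, each has constant sign on it. These signs cannot conflict, because the set contains one of our forms. Hence $x$ has constant sign on it.

Put $s=\lfloor(M/n)^{1/(d-1)}\rfloor$, and build a tree as follows. Let a node have $zs$ forms. If $z\le16+(\log_2n)^4$, divide them into $\lceil z\rceil$ leaves of at most $s$ forms, and apply Theorem 1.1 to each. Otherwise use the partition above with $g=\lceil sz^{1/d}\rceil$, and recurse. Store each group's total weight and the generators of its recorded set. The storage is $O(d^2n+ns^{d-1})$.

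At a node of the second kind, a query tests $\lceil y\rceil=O(z^{1-1/d})$ groups. It enters those which are loose or whose sets it crosses. In any other group, all forms have the same sign at $x$. Since $y^{1-1/d}=\Omega(\log n)$, it enters at most $d^{O(1)}y^{1-1/d}$ groups, each with at most $(z/y)s$ forms. Thus the ratio of the query time to $z^{1-1/d}$ grows by a factor $d^{O(1)}$ at each level. At nodes of the first kind, the time is $(d\log n)^{O(1)}$.

Since $z/y\le2z^{1/d}$, the depth is $O(1+\log\log(2n)/\log d)$. The query time is therefore $(d\log n)^{O(1)}(1+(n/s)^{1-1/d})$. Finally, $(n/s)^{1-1/d}\le2n/M^{1/d}$. □
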